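# A Short Proof of the Berry–Esseen Bounds for Cluster-Based Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eisenach, Bunea, Ning and Dinicu proved Berry–Esseen bounds for one-step estimators of the edges of two graphs built on estimated clusters of variables: the latent variable graph and the cluster-average graph. We give one short proof of both bounds, for the same estimators and under the same assumptions. It consists of a variance computation, a deterministic linearization of the studentized statistic, and an elementary inequality for Gaussian quadratic forms. The variance is found by conditioning on the latent vector, which removes the fourth-moment matrix calculation of the original proof. This also improves the error term $s_0/m$ for the latent graph to the sharp order $1/m$, where $s_0$ is the sparsity of the graph and $m$ is the smallest cluster size.

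## 1 Introduction

A graphical model on thousands of variables is hard to estimate and hard to read. A common remedy is to group similar variables and study a graph whose nodes are the groups. Eisenach, Bunea, Ning and Dinicu (2020), henceforth EBND, developed inference for such graphs in the model

$$X=AZ+E,\qquad Z\sim\mathcal N(0,C^*),\qquad E\sim\mathcal N(0,\Gamma^*).\tag{1}$$

Here $X\in\mathbb R^d$ is observed, $Z\in\mathbb R^K$ is latent and independent of $E$, and $\Gamma^*=\operatorname{diag}(\gamma_1^*,\dots,\gamma_d^*)$. The matrix $A$ encodes an unknown partition $G^*=\{G_1^*,\dots,G_K^*\}$ of the coordinates through $A_{aj}=\mathbb I\{a\in G_j^*\}$. Two graphs are attached to this model:

(i) the *latent variable graph*, given by the support of $\Theta^*=(C^*)^{-1}$;

(ii) the *cluster-average graph*, given by the support of $\Omega^*=(S^*)^{-1}$, where $S^*$ is the covariance matrix of the vector $\bar X$ of within-cluster averages.

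The main result of EBND bounds the Kolmogorov distance from a studentized estimator of an entry of $\Theta^*$ or $\Omega^*$ to the standard normal law. The clusters are estimated from the same sample, and the largest eigenvalue of $C^*$ may be unbounded.

### 1.1 Our Contributions

For directly observed variables, entrywise inference on a sparse precision matrix is well developed; see Ren et al. (2015), Neykov et al. (2018) and Janková and van de Geer (2018). The last of these gives a concise account, but it assumes a bounded spectrum and does not treat the latent graph. Bing et al. (2022) study inference on regression coefficients in an extension of (1) with $K<\sqrt n$. The only proof of the latent graph theorem that we know is that of EBND. It occupies five appendices and uses 25 auxiliary statements in addition to a clustering guarantee. We replace these by two propositions and one lemma, together with the classical Berry–Esseen theorem. The savings come from two places.

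**1. One variance computation supplies all the stochastic bounds.** For either graph, the estimator is a function of an average of i.i.d. copies of a random matrix $Y$. Each $u^TYv$ is a Gaussian quadratic form, so its variance controls its tails and its third moment. We compute that variance once, by conditioning on $Z$. This replaces the separate concentration results for signal, noise and cross terms, the verification of the Lyapunov condition, and the $K^2\times K^2$ moment calculation in Appendix B of EBND.

**2. One deterministic argument linearizes the studentized statistic.** The same inequality handles both linear programs in the estimator, for both graphs. An exact identity then gives the expansion, and the studentization error fits into its remainder. No separate restricted eigenvalue lemma or limit theorem for the unstudentized estimator is needed.

The individual tools are known. The cone inequality for Dantzig-type programs is from Candès and Tao (2007) and Bickel et al. (2009). Transferring curvature through an entrywise error bound follows van de Geer and Bühlmann (2009). Our identity (12) is a variant of equation (6) in Janková and van de Geer (2018). Measuring directions in the covariance norm is familiar from Javanmard and Montanari (2014). The passage from a remainder bound to a Kolmogorov bound is standard; see, for instance, Chernozhukov et al. (2023). A version of the pair average (6) appears as equation (8) in Bing et al. (2022), whose asymptotic variance also has corrections of order $1/m$. Our contribution is the reduction of the EBND theorems to these few steps.

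Section 2 fixes notation and recalls the clustering algorithms. Section 3 defines the estimators, and Section 4 states the results. Appendices A and B contain the proof. Appendix C proves the clustering guarantee, which EBND quote from Bunea et al. (2020), so that no lemma from either paper is assumed.

## 2 Background

### 2.1 Notation

We observe $n$ i.i.d. copies $X^{(1)},\dots,X^{(n)}$ of $X$ and set $\hat\Sigma=n^{-1}\sum_iX^{(i)}X^{(i)T}$. Throughout, $K\ge2$ and $m=\min_j|G_j^*|\ge2$; the latter is the identifiability condition of EBND. For $x\in\mathbb R^d$, the vector $\bar x\in\mathbb R^K$ lists the averages of $x$ over the true clusters. We write $a\sim b$ when $a$ and $b$ lie in the same true cluster.

The coordinate vectors are $e_j$. For a matrix, $\|\cdot\|_{\max}$ is the largest absolute entry and $\|\cdot\|_1$ is the sum of the absolute entries; $\langle\cdot,\cdot\rangle$ is the trace inner product. For linear forms $W,W'$ in $X$, put

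$$\langle W,W'\rangle_n=\frac1n\sum_iW^{(i)}W'^{(i)},\qquad \|W\|_n^2=\langle W,W\rangle_n,\qquad \widehat{\operatorname{cor}}(W,W')=\frac{\langle W,W'\rangle_n}{\|W\|_n\|W'\|_n},$$

with $0/0=0$. The standard normal distribution function and density are $\Phi$ and $\phi$.

The positive constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the constants $c_1,c_2,c_3,C_1$ of Section 4.1.

### 2.2 Model Assisted Variable Clustering

EBND estimate $G^*$ by one of two algorithms of Bunea et al. (2020). Their definitions are needed only in Appendix C.

*COD* uses a threshold $\alpha$ and the dissimilarity

$$\hat D(a,b)=\max_{p\notin\{a,b\}}|\widehat{\operatorname{cor}}(X_a-X_b,X_p)|.$$

Among the unassigned indices it picks a pair $a\ne b$ minimizing $\hat D$. If $\hat D(a,b)>\alpha$, it makes $\{a\}$ a cluster. Otherwise it forms a cluster from all unassigned $p$ with $\min\{\hat D(a,p),\hat D(b,p)\}\le\alpha$. This is repeated, and a last remaining index forms its own cluster.

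*PECOK* starts from

$$V(a,b)=\max_{p,q\notin\{a,b\}}\frac{|\langle X_a-X_b,X_p-X_q\rangle_n|}{\|X_p-X_q\|_n}.$$

Let $b_1(a)$ and $b_2(a)$ be the indices $b\ne a$ with the smallest and second smallest $V(a,b)$. Let $\tilde\Gamma$ be diagonal with $\tilde\Gamma_{aa}=\langle X_a-X_{b_1(a)},X_a-X_{b_2(a)}\rangle_n$. The algorithm maximizes $\langle\hat\Sigma-\tilde\Gamma,B\rangle$ over symmetric positive semidefinite matrices $B$ with nonnegative entries, unit row sums and trace $K$. It then clusters the rows of the maximizer. When there are exactly $K$ distinct rows, this step groups equal rows together.

## 3 Estimation of Cluster-Based Graphical Models

We recall the estimators of EBND in a notation that covers both graphs.

### 3.1 One-Step Estimators

Let $M$ stand for $S^*$ or $C^*$, and let $\Psi=M^{-1}$ have columns $\psi_1,\dots,\psi_K$. Given a symmetric estimator $\hat M$ of $M$, choose

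$$\hat\psi_k\in\arg\min\{\|x\|_1:\ \|\hat Mx-e_k\|_\infty\le\lambda\},\tag{2}$$

$$\hat v_t\in\arg\min\{\|x\|_1:\ x_t=1,\ \|(\hat Mx)_{-t}\|_\infty\le\lambda'\},\tag{3}$$

where the subscript $-t$ deletes coordinate $t$. Program (2) is the columnwise CLIME program of Cai et al. (2011). Program (3) is written in EBND in terms of $\hat w_t=-(\hat v_t)_{-t}$. With $\hat\Psi_{tk}=(\hat\psi_k)_t$, the one-step estimator is

$$\tilde\Psi_{tk}=\hat\Psi_{tk}-\hat\Psi_{tt}\,\hat v_t^T(\hat M\hat\psi_k-e_k),\tag{4}$$

and the studentized statistic is

$$\hat T_{t,k}=\frac{\sqrt n\,(\tilde\Psi_{tk}-\Psi_{tk})}{\hat\tau},\qquad \hat\tau^2=\hat\Psi_{tk}^2+\hat\Psi_{tt}\hat\Psi_{kk}.\tag{5}$$

The matrix $\hat M$ depends on an estimated partition $\hat G$. As in EBND, labels are matched when $\hat G=G^*$. On samples where (5) is undefined, it may be given any value.

### 3.2 Estimation of the Cluster-Average Graph

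Here $M=S^*$ and $\Psi=\Omega^*$. The entry $\hat M_{jl}$ is the average of $\hat\Sigma_{ab}$ over $\hat G_j\times\hat G_l$. When $\hat G=G^*$, the matrix $\hat M$ is the average of $n$ independent copies of $Y=\bar X\bar X^T$.

### 3.3 Estimation of the Latent Variable Graph

Here $M=C^*$ and $\Psi=\Theta^*$. The entry $\hat M_{jl}$ is the average of $(\hat\Sigma-\hat\Gamma)_{ab}$ over $\hat G_j\times\hat G_l$, where $\hat\Gamma$ is diagonal and

$$\hat\Gamma_{aa}=\hat\Sigma_{aa}-\frac1{|\hat G_j|-1}\sum_{b\in\hat G_j\setminus\{a\}}\hat\Sigma_{ab},\qquad a\in\hat G_j.$$

Subtracting $\hat\Gamma$ replaces each diagonal entry by the mean of the other entries in its row of the block. Hence $\hat M_{jl}$ is the average of $\hat\Sigma_{ab}$ over the pairs in the block with $a\ne b$. When $\hat G=G^*$, the matrix $\hat M$ is therefore the average of $n$ independent copies of the matrix $Y$ given by

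$$Y_{jl}=\frac1{|I_{jl}|}\sum_{(a,b)\in I_{jl}}X_aX_b,\qquad I_{jl}=\{(a,b)\in G_j^*\times G_l^*:\ a\ne b\}.\tag{6}$$

## 4 Main Theoretical Results

### 4.1 Assumptions

We work under the two assumptions of EBND.

**Assumption 1.** $\lambda_{\min}(C^*)\ge c_1>0$ and $\max_jC^*_{jj}\le c_2$.

**Assumption 2.** $\max_a\gamma_a^*\le c_3$.

As in that paper, the tuning parameters are sufficiently large constant multiples of

$$\rho=\sqrt{\log(K\vee n)/n}.$$

Precisely, $\lambda,\lambda'\in[C_0\rho,C_1\rho]$. The constant $C_0$ depends only on $c_1,c_2,c_3$ and is specified in Appendix A, and $C_1\ge C_0$ is arbitrary.

### 4.2 Asymptotic Normality via Berry–Esseen-type Bounds

In both theorems, $\hat G$ may be any estimator of the partition, including one computed from the same sample.

#### 4.2.1 Results for the Cluster-Average Graph

Let $s_1$ bound the number of nonzero entries in each column of $\Omega^*$.

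**Theorem 3.** *Under Assumptions 1 and 2, the statistic for the cluster-average graph satisfies*

$$\max_{t<k}\sup_{x\in\mathbb R}\big|\mathbb P(\hat T_{t,k}\le x)-\Phi(x)\big|\le\mathbb P(\hat G\ne G^*)+\frac{Cs_1\log(K\vee n)}{\sqrt n}.$$

#### 4.2.2 Results for the Latent Variable Graph

Let $s_0$ bound the number of nonzero entries in each column of $\Theta^*$.

**Theorem 4.** *Under Assumptions 1 and 2, the statistic for the latent variable graph satisfies*

$$\max_{t<k}\sup_{x\in\mathbb R}\big|\mathbb P(\hat T_{t,k}\le x)-\Phi(x)\big|\le\mathbb P(\hat G\ne G^*)+\frac{Cs_0\log(K\vee n)}{\sqrt n}+\frac Cm.$$

**Remark 5 (Sharpness in $m$).** Take $K=2$, $C^*=I$, $\Gamma^*=I$ and two clusters of size $m$. Then $Y_{12}=\bar X_1\bar X_2$ has variance $(1+1/m)^2$, while $\Theta_{12}^{*2}+\Theta^*_{11}\Theta^*_{22}=1$. For a consistent $\hat G$, inequality (9) below shows that $\hat T_{1,2}$ converges in law to $\mathcal N(0,(1+1/m)^2)$ as $n\to\infty$. The Kolmogorov distance of this law from $\mathcal N(0,1)$ is at least $\Phi(1+1/m)-\Phi(1)\ge\phi(3/2)/m$.

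### 4.3 Application to Post-clustering Inference

Theorems 3 and 4 hold for all $n$, $d$ and $K$. For the two algorithms of Section 2.2, their first term is bounded as follows.

**Lemma 6 (Exact Recovery).** *Under Assumptions 1 and 2, we have $\mathbb P(\hat G\ne G^*)\le3(d\vee n)^{-3}$ in each of the following cases:*

*(a) $\hat G$ is computed by COD and $32\sqrt{\log(d\vee n)/n}\le\alpha<c_1/(4(c_2+c_3))$;*

*(b) $\hat G$ is computed by PECOK and $\log(d\vee n)+d/m\le cn$, for a sufficiently small constant $c$.*

The bound of EBND for the latent graph is

$$\frac C{(d\vee n)^3}+\frac C{(K\vee n)^3}+\frac{Cs_0\log(K\vee n)}{\sqrt n}+\frac{Cs_0}m.$$

Their bound for the cluster-average graph has $s_1$ in place of $s_0$ and omits the last term. Since $s_0\ge1$, both follow from Theorems 3 and 4 and Lemma 6.

**Remark 7 (The Sample Size Needed for Clustering).** In their Section 4.1, EBND take $n$ large enough for the recovery conditions of Bunea et al. (2020) to hold. They then use clustering only through the bound $\mathbb P(\hat G\ne G^*)\le C(d\vee n)^{-3}$. Theorems 3 and 4 give their conclusions whenever that bound holds, so no hypothesis has been added. Lemma 6 makes the requirement on $n$ explicit. Some requirement is needed: if $\log d$ is much larger than $n$, a threshold of order $\sqrt{\log d/n}$ exceeds one, and COD returns a single cluster.

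## Appendix A. Estimation in the Two Graphs

### A.1 Main Proofs

We treat both graphs together. Put $(s,\zeta)=(s_1,0)$ for the cluster-average graph and $(s,\zeta)=(s_0,1/m)$ for the latent graph. The matrix $Y$ of Section 3 is always formed with the true partition. Define

$$\Delta=\frac1n\sum_{i=1}^nY^{(i)}-M,\qquad \mathcal V=\{e_1,\dots,e_K,\psi_1,\dots,\psi_K\}.$$

We have $S^*=C^*+\operatorname{Cov}(\bar E)$ and $0\preceq\operatorname{Cov}(\bar E)\preceq(c_3/m)I$. So in both cases $\lambda_{\min}(M)\ge c_1$ and $M_{jj}\le c_2+c_3$. Also $\psi_j^TM\psi_j=\Psi_{jj}$, and the Cauchy–Schwarz inequality gives $1=(e_j^TM\psi_j)^2\le M_{jj}\Psi_{jj}$. Therefore

$$\frac1{c_2+c_3}\le\Psi_{jj}\le\frac1{c_1},\qquad c_1\|u\|_2^2\le u^TMu\lesssim1\quad\text{for }u\in\mathcal V.\tag{7}$$

We state two propositions, deduce the theorems from them, and then prove the propositions.

**Proposition 8 (Variance of the Bilinear Forms).** *For $u,v\in\mathcal V$, the variable $u^TYv$ has mean $u^TMv$, and*

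$$0\le\operatorname{Var}(u^TYv)-\big[(u^TMu)(v^TMv)+(u^TMv)^2\big]\lesssim\zeta.$$

By (7), all these variances are at most $\nu^2$ for a constant $\nu=\nu(c_1,c_2,c_3)$. We set $C_0=4\nu\max(1,c_2+c_3)$ and define the event

$$\mathcal E=\{\hat G=G^*\}\cap\Big\{\max_{u,v\in\mathcal V}|u^T\Delta v|\le4\nu\rho\Big\}.$$

Fix $t<k$ and put

$$\tau^2=\Psi_{tk}^2+\Psi_{tt}\Psi_{kk},\qquad U=-\frac{\sqrt n\,\psi_t^T\Delta\psi_k}{\tau},\qquad \delta=\sqrt n\,s\rho^2=\frac{s\log(K\vee n)}{\sqrt n}.$$

Note that $\tau\asymp1$ by (7), and that $n^{-1/2}\lesssim\delta$.

**Proposition 9 (Linearization of the Studentized Statistic).** *If $s\rho\le c$ for a sufficiently small constant $c$, then on $\mathcal E$ the statistic $\hat T_{t,k}$ is well defined and $|\hat T_{t,k}-U|\le C\delta$.*

#### Proof of Theorems 3 and 4

Take $c\le1/8$ as in Proposition 9. If $s\rho>c$, then $\delta\ge c\sqrt{\log2}$ and the bounds are trivial. So assume $s\rho\le c$.

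Each $u^TYv$ is a quadratic form in the Gaussian vector $X$. Apply Lemma 11 of Appendix B with $x=4\nu\rho\le\nu/2$, and take a union bound over at most $4K^2$ pairs. This gives

$$\mathbb P(\mathcal E^c)\le\mathbb P(\hat G\ne G^*)+8K^2(K\vee n)^{-4}\le\mathbb P(\hat G\ne G^*)+8n^{-2}.\tag{8}$$

The variable $U$ is $n^{-1/2}$ times a sum of $n$ i.i.d. centered variables. By Proposition 8, their standard deviation $\omega$ satisfies $1\le\omega\le1+C\zeta$. By Lemma 11, their third absolute moment $\mu_3$ is bounded. The Berry–Esseen theorem (Feller, 1971, Section XVI.5) gives

$$\sup_y|\mathbb P(U\le y)-\Phi(y/\omega)|\le\frac{3\mu_3}{\omega^3\sqrt n}\lesssim\delta.$$

By Proposition 9,

$$\mathbb P(U\le x-C\delta)-\mathbb P(\mathcal E^c)\le\mathbb P(\hat T_{t,k}\le x)\le\mathbb P(U\le x+C\delta)+\mathbb P(\mathcal E^c).$$

Since $\Phi(\cdot/\omega)$ is 1-Lipschitz, the last two displays and (8) yield

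$$\sup_x\big|\mathbb P(\hat T_{t,k}\le x)-\Phi(x/\omega)\big|\le\mathbb P(\hat G\ne G^*)+C\delta.\tag{9}$$

Finally, $|\Phi(\omega y)-\Phi(y)|\le(\omega-1)|y|\phi(y)\lesssim\zeta$ for every $y$. Taking $y=x/\omega$ completes the proof. ∎

#### Proof of Proposition 8

For centered jointly Gaussian variables $W,W'$, Isserlis' formula gives

$$\operatorname{Var}(WW')=\mathbb EW^2\,\mathbb EW'^2+(\mathbb EWW')^2.\tag{10}$$

This settles the cluster-average graph, where $u^TYv=(u^T\bar X)(v^T\bar X)$.

For the latent graph, substitute $X_a=Z_j+E_a$ and $X_b=Z_l+E_b$ in (6). Each coordinate of a uniformly chosen pair in $I_{jl}$ is uniform on its cluster. Hence $u^TYv=(u^TZ)(v^TZ)+N$, where

$$N=(u^TZ)(v^T\bar E)+(u^T\bar E)(v^TZ)+\sum_{a\ne b}\beta_{ab}E_aE_b,\qquad \beta_{ab}=\frac{u_jv_l}{|I_{jl}|}\ \text{ for }(a,b)\in I_{jl}.$$

No square $E_a^2$ occurs, so $\mathbb E[N\mid Z]=0$. The mean of $u^TYv$ is therefore $u^TC^*v$, and

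$$\operatorname{Var}(u^TYv)=\operatorname{Var}\big((u^TZ)(v^TZ)\big)+\mathbb EN^2.$$

By (10), it remains to show that $\mathbb EN^2\lesssim1/m$. By independence, the first term of $N$ has second moment at most $(u^TC^*u)\,c_3\|v\|_2^2/m$. The second term is the same with $u$ and $v$ exchanged. The products $E_aE_b$ with $a<b$ are orthogonal, and $|I_{jl}|\ge m$. So the third term has second moment

$$\sum_{a<b}(\beta_{ab}+\beta_{ba})^2\gamma_a^*\gamma_b^*\le2c_3^2\sum_{j,l}\frac{u_j^2v_l^2}{|I_{jl}|}\le\frac{2c_3^2\|u\|_2^2\|v\|_2^2}{m}.$$

All three bounds are $O(1/m)$ by (7). ∎

#### Proof of Proposition 9

Write $\epsilon=4\nu\rho$. On $\mathcal E$ we have $\hat M=M+\Delta$, $\|\Delta\|_{\max}\le\epsilon$, and $\|\hat M\psi_j-e_j\|_\infty=\|\Delta\psi_j\|_\infty\le\epsilon$ for all $j$.

*Step 1: the linear programs.* By (7) and the choice of $C_0$, the vector $\psi_j$ is feasible for (2) with $k=j$, and $v_t^*=\psi_t/\Psi_{tt}$ is feasible for (3). In particular, minimizers exist.

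Let $h$ be either $\hat\psi_j-\psi_j$ or $\hat v_t-v_t^*$, and let $J$ be the support of the corresponding target $\psi_j$ or $v_t^*$. The minimizer has no larger $\ell_1$ norm than the target, so $\|h_{J^c}\|_1\le\|h_J\|_1$. As $|J|\le s$, this gives $\|h\|_1\le2\sqrt s\,\|h\|_2$. Both vectors are feasible, so in each coordinate $l$ either $h_l=0$ or $|(\hat Mh)_l|\le2C_1\rho$. Thus

$$c_1\|h\|_2^2\le h^T\hat Mh-h^T\Delta h\le2C_1\rho\|h\|_1+\epsilon\|h\|_1^2\le4C_1\sqrt s\,\rho\,\|h\|_2+4s\epsilon\|h\|_2^2.$$

For small $c$ we have $4s\epsilon\le c_1/2$, and hence

$$\|h\|_2\lesssim\sqrt s\,\rho,\qquad \|h\|_1\lesssim s\rho.\tag{11}$$

In particular, the entries of $\hat\Psi$ are bounded and lie within $O(\sqrt s\,\rho)$ of those of $\Psi$. Put $\hat u=\hat\Psi_{tt}\hat v_t$. Since $\|v_t^*\|_1\le\sqrt s\,\|v_t^*\|_2\lesssim\sqrt s$, we get

$$\|\hat u-\psi_t\|_1\le|\hat\Psi_{tt}|\,\|\hat v_t-v_t^*\|_1+|\hat\Psi_{tt}-\Psi_{tt}|\,\|v_t^*\|_1\lesssim s\rho.$$

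*Step 2: an exact identity.* Let $r=\hat M\hat\psi_k-e_k$, so that (4) reads $\tilde\Psi_{tk}=\hat\Psi_{tk}-\hat u^Tr$. Because $\psi_t^TM=e_t^T$, we have $\psi_t^Tr=\hat\Psi_{tk}-\Psi_{tk}+\psi_t^T\Delta\hat\psi_k$. Combining the two equations gives

$$\tilde\Psi_{tk}-\Psi_{tk}+\psi_t^T\Delta\psi_k=(\psi_t-\hat u)^Tr-(\hat\psi_k-\psi_k)^T\Delta\psi_t.\tag{12}$$

Each term on the right pairs a vector of $\ell_1$ norm $O(s\rho)$ with a vector of $\ell_\infty$ norm $O(\rho)$. The right side is therefore $O(s\rho^2)$.

*Step 3: studentization.* By Step 1, $|\hat\tau^2-\tau^2|\lesssim\sqrt s\,\rho$. For small $c$ it follows that $\hat\tau\asymp1$ and $|\hat\tau^{-1}-\tau^{-1}|\lesssim\sqrt s\,\rho$. On $\mathcal E$ we also have $|\psi_t^T\Delta\psi_k|\le\epsilon$. Consequently

$$\frac{|\hat T_{t,k}-U|}{\sqrt n}\le\frac{|\tilde\Psi_{tk}-\Psi_{tk}+\psi_t^T\Delta\psi_k|}{\hat\tau}+\epsilon\,\Big|\frac1{\hat\tau}-\frac1\tau\Big|\lesssim s\rho^2.\qquad∎$$

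**Remark 10.** The bound on $u^TMu$ in (7) is what allows $\lambda_{\max}(C^*)$ to be large. A bound on $\|u\|_2$ would not suffice: for $C^*=I+\mathbf 1\mathbf 1^T$ and $u=K^{-1/2}\mathbf 1$, formula (10) gives $\operatorname{Var}(Z_1\,u^TZ)\ge2(K+1)$. Parts (c) and (d) of the first lemma in Appendix C of EBND are stated in terms of $\|u\|_2$, and so they fail for general $u$. The proof above shows that their Berry–Esseen bounds are unaffected.

## Appendix B. Concentration Results

The next lemma is standard; compare Boucheron et al. (2013, Chapter 2).

**Lemma 11 (Gaussian Quadratic Forms).** *Let $\xi$ be a quadratic form in a centered Gaussian vector, minus its mean, and suppose that $\operatorname{Var}(\xi)\le\nu^2$ with $\nu>0$. Then $\mathbb E|\xi|^3\le C\nu^3$ for an absolute constant $C$. Moreover, independent copies $\xi_1,\dots,\xi_n$ satisfy*

$$\mathbb P\Big(\Big|\frac1n\sum_{i=1}^n\xi_i\Big|>x\Big)\le2\exp\Big(-\frac{nx^2}{4\nu^2}\Big),\qquad0\le x\le\nu/2.$$

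**Proof.** After diagonalization, $\xi$ has the law of $\sum_ja_j(g_j^2-1)$, where the $g_j$ are independent standard normal variables and $2\sum_ja_j^2\le\nu^2$. For $|y|\le1/4$,

$$\log\mathbb Ee^{y(g_j^2-1)}=-y-\tfrac12\log(1-2y)\le2y^2.$$

Hence $\mathbb Ee^{\theta\xi}\le e^{\theta^2\nu^2}$ for $|\theta|\le1/(4\nu)$. Chernoff's bound with $\theta=\pm x/(2\nu^2)$ gives the tail estimate. The inequality $|y|^3\le6(e^y+e^{-y})$ at $y=\xi/(4\nu)$ gives the moment estimate. ∎

## Appendix C. Exact Recovery of the Clusters

We prove Lemma 6; Theorems 3 and 4 do not depend on this appendix. The arguments are those of Bunea et al. (2020), and of Giraud and Verzelen (2019) for the semidefinite program, shortened by using the constant separation in Assumption 1.

Put $\eta=8\sqrt{\log(d\vee n)/n}$, which is at most $1/2$ in both cases. Let $\mathcal W$ consist of the $d^2$ linear forms $X_a$ and $X_a-X_b$ with $a\ne b$. By (10), a product of two standardized forms has variance at most 2. Lemma 11 and a union bound show that, with probability at least $1-2(d\vee n)^{-4}$,

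$$|\langle W,W'\rangle_n-\mathbb EWW'|\le\eta\,(\mathbb EW^2\,\mathbb EW'^2)^{1/2}\qquad\text{for all }W,W'\in\mathcal W.\tag{13}$$

We work on this event. Every empirical correlation within $\mathcal W$ is then within $2\eta/(1-\eta)\le4\eta$ of its population value.

Two facts about the model will be used. If $a\sim b$, then $X_a-X_b=E_a-E_b$ is uncorrelated with every $X_p$, $p\notin\{a,b\}$. If instead $a\in G_j^*$ and $b\in G_l^*$ with $j\ne l$, choose $a'\in G_j^*\setminus\{a\}$ and $b'\in G_l^*\setminus\{b\}$. Then

$$\mathbb E(X_a-X_b)(X_{a'}-X_{b'})=\mathbb E(Z_j-Z_l)^2\ge2c_1.\tag{14}$$

#### Proof of Lemma 6(a)

If $a\sim b$, then $\hat D(a,b)\le4\eta\le\alpha$. If $a\not\sim b$, then by (14) one of $X_{a'}$ and $X_{b'}$ has absolute correlation at least $c_1/(2(c_2+c_3))>2\alpha$ with $X_a-X_b$. Hence $\hat D(a,b)>2\alpha-4\eta\ge\alpha$. Thus $\hat D(a,b)\le\alpha$ exactly when $a\sim b$, and each round of COD removes one true cluster. ∎

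#### Proof of Lemma 6(b)

By the same two facts, $V(a,b)\lesssim\eta$ if $a\sim b$ and $V(a,b)\gtrsim1$ otherwise, provided $c$ is small. Hence $b_1(a)\sim a$. For any distinct $a,p,q$ with $p\sim a$, we have $\mathbb E(X_a-X_p)(X_a-X_q)=\gamma_a^*$. So (13) gives $\|\tilde\Gamma-\Gamma^*\|_{\max}\lesssim\eta$, and

$$\hat\Sigma-\tilde\Gamma=F+H,\qquad\text{where }F=AC^*A^T\text{ and }\|H\|_{\max}\lesssim\eta.$$

Let $P=A(A^TA)^{-1}A^T$ and $Q=I-P$. The matrix $P$ is feasible, and its rows $a$ and $b$ agree exactly when $a\sim b$. It suffices to show that $P$ is the unique maximizer.

Let $B$ be feasible and put $w=\sum_{a\not\sim b}B_{ab}$. Since $\langle F,P\rangle=\operatorname{tr}F$ and $B$ is symmetric with unit row sums,

$$\langle F,P-B\rangle=\frac12\sum_{a,b}B_{ab}(F_{aa}+F_{bb}-2F_{ab})\ge c_1w.\tag{15}$$

With $R=PB-P$ we have $B-P=R+R^T-RP+QBQ$. For $a\in G_j^*$,

$$|G_j^*|\,R_{ab}=\begin{cases}\ \ \sum_{p\in G_j^*}B_{pb},&b\notin G_j^*,\\[2pt]-\sum_{p\notin G_j^*}B_{pb},&b\in G_j^*.\end{cases}$$

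It follows that $\|RP\|_1\le\|R\|_1=2w$, and that the positive semidefinite matrix $QBQ$ has trace $-\operatorname{tr}R\le w/m$. In particular, $w=0$ forces $B=P$.

Since $QA=0$, we have $\langle H,QBQ\rangle=\langle\hat\Sigma_E-\tilde\Gamma,QBQ\rangle$, where $\hat\Sigma_E=n^{-1}\sum_iE^{(i)}E^{(i)T}$. An $n\times d$ standard Gaussian matrix has operator norm at most $\sqrt n+\sqrt d+x$ with probability at least $1-e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $x=\eta\sqrt n$. Outside a further event of probability at most $(d\vee n)^{-32}$, we get $\hat\Sigma_E\preceq(1+\sqrt{d/n}+\eta)^2\,\Gamma^*$, and so $\hat\Sigma_E-\tilde\Gamma\preceq C(\eta+\sqrt{d/n}+d/n)I$. Therefore

$$\langle H,B-P\rangle\le6w\|H\|_{\max}+\frac{Cw}m\Big(\eta+\sqrt{\frac dn}+\frac dn\Big)\le\frac{c_1w}2,$$

where the last step uses $\log(d\vee n)+d/m\le cn$ with $c$ small. Together with (15), this gives $\langle\hat\Sigma-\tilde\Gamma,P-B\rangle\ge c_1w/2$, which is positive unless $B=P$. The total failure probability is at most $3(d\vee n)^{-3}$. ∎
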